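# Midpoint Sliding and the Complexity of Composite Non-Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational inequalities with a monotone part $Q$ and a non-monotone Lipschitz part $P$ are usually studied under the Minty condition on $P+Q$. We drop this condition and characterize the monotone parts for which the problem is tractable for *every* $P$. The answer is given by a scale-dependent dimension $\Delta$, which counts how many solutions a Lipschitz $P$ can create. A deterministic sliding method with black-box access finds an $\varepsilon$-solution with about $(1/\varepsilon)^{\Delta}$ calls of $P$, in any ambient dimension. Conversely, for each fixed $Q$, every randomized method needs $2^{\Omega(\Delta)}$ calls, even if it knows $Q$ completely. The two bounds evaluate $\Delta$ at scales that differ by absolute constants. As an application, let $Q$ be $\mu$-strongly monotone outside $k$ directions that vary with the point, and let $P$ be $L_p$-Lipschitz. The complexity is $(1/\varepsilon)^{\mathcal O(k)}$ when $\mu\gtrsim kL_p$, and it can be exponential in the ambient dimension when $\mu\lesssim kL_p$.

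## 1 Introduction

Variational inequalities (VIs) give a common language for minimization, saddle point problems and equilibria in games and networks [1]. For a monotone operator, the Extragradient method [2] solves them at a rate independent of the dimension. A general Lipschitz VI, however, contains the Brouwer fixed point problem. On the cube and on the ball this problem needs exponentially many oracle calls [3–6].

Most positive results between these extremes assume the Minty condition or a weak form of it. This gives dimension-free rates [7, 8] and polynomial-time ellipsoid methods [9, 10]. Other results cover mildly expansive maps [11] and saddle point problems with dominant interaction [12]. The influence of the feasible set on computational complexity is studied in [13]. If the difficulty is confined to a known, fixed subspace, one can reduce the problem to that subspace, as in Lyapunov–Schmidt reduction [14] and in games of fixed rank [15].

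Emelyanov, Tikhomirov, Beznosikov and Gasnikov [16] proposed to exploit a decomposition $P+Q$ with monotone $Q$ and $L_p$-Lipschitz $P$. Using the sliding technique [17], they reached accuracy $\varepsilon$ with $\mathcal O(L_p^2\|x^0-x^*\|^2/\varepsilon^2)$ calls of $P$. In their analysis the decomposition saves oracle calls, but convergence still comes from the Minty condition on the sum. We ask what the decomposition gives by itself: *for which monotone $Q$ can the problem be solved for every Lipschitz $P$, and at what cost?*

**Our contribution.** Let the feasible set have diameter at most $D$. We attach to $Q$ and this set a number $\Delta(L,r)$. It is the logarithm of the largest number of solutions, at comparable mutual distances of at least $r$, that an $L$-Lipschitz $P$ can create. We prove three results.

1. A new sliding method finds an $\varepsilon$-solution with
$$\mathcal O\Big(\big(CL_pD/\varepsilon\big)^{\Delta(CL_p,\;c\varepsilon/L_p)}\log(CL_pD/\varepsilon)\Big)\quad\text{calls of }P$$
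(Theorem 1). It sees $Q$ only through its values and does not know $\Delta$.

2. For **every** monotone $Q$ and every feasible set, any randomized method needs
$$c\,2^{\,c\,\Delta(cL_p,\;C\varepsilon/L_p)}-1\quad\text{calls of }P$$
in the worst case over $P$ (Theorem 2). Thus $\Delta$ decides whether dimension-free complexity is possible, and a single method attains it whenever it is.

3. If the symmetric part of the Jacobian of $Q$ has at most $k$ eigenvalues below $\mu\ge CkL_p$ at each point, the method needs $(2L_pD/\varepsilon)^{\mathcal O(k)}$ calls (Theorem 3). The corresponding eigenvectors are unknown and may vary arbitrarily. The factor $k$ in the condition on $\mu$ is necessary (Theorem 4).

To our knowledge, neither a characterization for each monotone part nor a dimension-free guarantee with moving degenerate directions was known.

Several ingredients are classical. Solving a finite surrogate of a fixed point problem goes back to Scarf [18]. We sparsify by Maurey's sampling argument, which Barman [19] used for equilibria. Counting queries by packings is standard in Lipschitz optimization [20], and $\Delta$ is analogous to local entropy in statistics [21]. The lower bound uses the complex and the retraction of Lin and Sternfeld [22], together with a hidden path as in [3, 5].

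**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $N_X$ for the normal cone of $X$, and $t_+=\max\{t,0\}$. A set is $r$-separated if its mutual distances are at least $r$. The letters $c,C$ denote positive absolute constants, which we do not optimize.

## 2 Problem setting

We study the problem
$$\text{Find } x^*\in X:\quad 0\in P(x^*)+A(x^*),\qquad A:=Q+N_X. \tag{1}$$
A point $x\in X$ is an *$\varepsilon$-solution* if $\|P(x)+a\|\le\varepsilon$ for some $a\in A(x)$. Two special cases show the scope of (1).

1. **Saddle point problem.** For $\min_y\max_z\,[q(y,z)+p(y,z)]$ with convex-concave $q$ and arbitrary smooth $p$, take $Q=[\nabla_yq,-\nabla_zq]$ and $P=[\nabla_yp,-\nabla_zp]$. Solutions of (1) are the first-order stationary points.
2. **Fixed point problem.** For a Lipschitz map $f:X\to X$, take $Q=0$ and $P=I-f$. Every $\varepsilon$-solution satisfies $\|x-f(x)\|\le\varepsilon$.

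**Assumption 1.** *$X\subset\mathbb R^d$ is nonempty, compact and convex, with diameter at most $D$.*

**Assumption 2.** *$Q$ is monotone and $L_q$-Lipschitz on $X$.*

**Assumption 3.** *$P$ is $L_p$-Lipschitz on $X$.*

Nothing is assumed about the sum. The operator $A$ is maximal monotone. Hence, for $\theta>0$, the resolvent $J=(I+\theta A)^{-1}$ is defined on all of $\mathbb R^d$, and both $J$ and $I-J$ are monotone and 1-Lipschitz [1].

**Definition 1.** A finite set $\{x_i\}\subset X$ is *$L$-soft* if there are $a_i\in A(x_i)$ with
$$\|a_i-a_j\|\le L\|x_i-x_j\|\quad\text{for all } i,j.$$
The *multiplicity* $\mathcal M(L,r)$ is the largest size of an $r$-separated $L$-soft set. The *soft dimension* $\Delta(L,r)$ is $\log_2$ of the largest size of an $L$-soft set whose mutual distances lie in $[s,4s]$ for some $s\ge r$.

By Kirszbraun's extension theorem, a set is $L$-soft exactly when all its points solve (1) for one $L$-Lipschitz $P$. Both quantities depend only on $Q$ and $X$. They are nondecreasing in $L$ and nonincreasing in $r$.

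## 3 Algorithm

---
**Algorithm 1** Midpoint Sliding

1. **Input:** $x^0\in X$, accuracy $\varepsilon$.
2. **Parameter:** $\theta=1/(10L_p)$.
3. **for** $n=0,1,2,\dots$ **do**
4. &emsp; Find $u^n\in X$ and $a^n\in A(u^n)$ with $\|P(x^n)+a^n+\frac1\theta(u^n-x^n)\|\le\varepsilon/100$.
5. &emsp; If $\|u^n-x^n\|\le\varepsilon/(12L_p)$, **return** $u^n$.
6. &emsp; Choose any $i,j\le n$ such that the midpoint $x^{n+1}=\frac12(u^i+u^j)$ satisfies
$$\max\{\|x^{n+1}-x^i\|,\ \|x^{n+1}-x^j\|\}\le10\min_{l\le n}\|x^{n+1}-x^l\|.$$
7. **end for**

---

Line 4 is the sliding subproblem of [16]: $P$ is frozen, and a strongly monotone problem is solved with calls of $Q$ only. Line 6 replaces the extragradient step. With $i=j=n$ it is the usual forward-backward step, which is allowed unless it lands close to an earlier query. Otherwise the method takes a midpoint, as bisection does on a line.

We show that an admissible pair always exists, in any dimension. The rule also forces the two endpoints to be approximate solutions at the scale of the new query. A long run therefore produces a large soft set.

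## 4 Convergence analysis

**Theorem 1.** *Let Assumptions 1–3 hold and $0<\varepsilon\le L_pD$. Put*
$$\rho=\frac{\varepsilon}{1000L_p},\qquad \mathcal M=\mathcal M(2001L_p,\rho),\qquad \Delta=\Delta(2001L_p,\rho).$$
*Algorithm 1 returns an $\varepsilon$-solution after $K$ calls of $P$, where*
$$K\le1+\mathcal M\min\{\mathcal M,2^{9\Delta}\}\log_2\frac D\rho\ \le\ 1+\Big(\frac{2^{10}D}{\rho}\Big)^{\Delta}\log_2\frac D\rho. \tag{2}$$

We first record three consequences of lines 4 and 5. The map $x\mapsto(I+\theta A)^{-1}(x-\theta P(x))$ is $1.1$-Lipschitz, and $u^n$ is within $\theta\varepsilon/100=\rho$ of its value at $x^n$. Therefore
$$\|u^i-u^j\|\le1.1\|x^i-x^j\|+2\rho. \tag{3}$$
The triangle inequality gives
$$\|P(u^i)+a^i\|\le10L_p\rho+11L_p\|u^i-x^i\|, \tag{4}$$
so a returned point is an $\varepsilon$-solution. Finally, if the method does not stop at iteration $i$, then
$$\|u^i-x^i\|>83\rho. \tag{5}$$
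The proof of the theorem needs two lemmas.

**Lemma 1.** *Whenever Algorithm 1 reaches line 6, an admissible pair exists.*

**Proof of Lemma 1.** Let $I(z)$ be the set of indices $i\le n$ that minimize $\|z-x^i\|$. Consider the map
$$z\mapsto\operatorname{conv}\{u^i:i\in I(z)\}$$
on $\operatorname{conv}\{u^0,\dots,u^n\}$. Its values are nonempty, compact and convex. It is upper semicontinuous, since $I(z')\subset I(z)$ for $z'$ near $z$. By Kakutani's theorem there is a point $z=\sum_{i\in I(z)}w_iu^i$, where $w$ is a probability vector.

Let $s=\min_l\|z-x^l\|$. For $i,j\in I(z)$, (3) gives $\|u^i-u^j\|\le2.2s+2\rho$, and the same bound holds for $\|u^i-z\|$. By (5), $83\rho<3.2s+2\rho$. Hence $s>25\rho$.

Draw $i,j$ independently from $w$. Then $\mathbb E\|x^i-x^j\|^2\le2\,\mathbb E\|x^i-z\|^2=2s^2$. Since $z$ is the mean of $u^i$, (3) gives
$$\Big(\mathbb E\Big\|\frac{u^i+u^j}2-z\Big\|^2\Big)^{1/2}=\frac12\big(\mathbb E\|u^i-u^j\|^2\big)^{1/2}\le\frac{1.1\sqrt2+0.08}{2}\,s<\frac9{11}s.$$
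So some $i,j\in I(z)$ have their midpoint within $\frac9{11}s$ of $z$. This midpoint is within $\frac{20}{11}s$ of $x^i$ and $x^j$, and at least $\frac2{11}s$ away from every $x^l$. $\square$

**Lemma 2.** *An $L$-soft set with mutual distances in $[r,b]$, where $b\ge r$, has at most $(2b/r)^{\Delta(L,r)}$ points.*

**Proof of Lemma 2.** Write $\Delta=\Delta(L,r)$. We show by induction that an $r$-separated soft set of diameter at most $2^{j+2}r$ has at most $2^{(j+1)\Delta}$ points. For $j=0$ this is the definition. For $j\ge1$, a maximal $2^jr$-separated subset has at most $2^\Delta$ points. The balls of radius $2^jr$ around them split the set into pieces of diameter at most $2^{j+1}r$, which completes the induction. The least $j\ge0$ with $2^{j+2}r\ge b$ satisfies $2^{j+1}\le2b/r$. $\square$

**Proof of Theorem 1.** For $n\ge1$ let $s_n=\min_{l<n}\|x^n-x^l\|$. Write $x^n=\frac12(u^i+u^j)$ as in line 6, and call $u^i,u^j$ the parents of $x^n$. Line 6 and (3) give
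$$\|u^i-u^j\|\le22s_n+2\rho,\qquad\|u^i-x^i\|\le21s_n+\rho.$$
By (5), $s_n>3\rho$. By (4),
$$\|P(u^i)+a^i\|\le250L_ps_n, \tag{6}$$
and the same holds for the other parent.

Group the iterations by the value $s=2^l\rho$, $l\ge1$, for which $s\le s_n<2s$. There are at most $\log_2(D/\rho)$ groups. Fix one of them. Its points $x^n$ are $s$-separated.

Let $S$ be a maximal $(s/2)$-separated set of parents of points in this group. For distinct $u^i,u^{i'}\in S$, (6) gives
$$\|a^i-a^{i'}\|\le L_p\|u^i-u^{i'}\|+1000L_ps\le2001L_p\|u^i-u^{i'}\|.$$
Thus $S$ is $2001L_p$-soft, and $|S|\le\mathcal M$.

Replace each parent by a point of $S$ at distance less than $s/2$. This assigns to each $x^n$ in the group a pair of points of $S$ whose midpoint is less than $s/2$ away from $x^n$. Different iterations receive different pairs, so the group has at most $\mathcal M^2$ elements.

Moreover, the two points of an assigned pair are within $47s$ of each other. By Lemma 2 with $r=s/2$ and $b=94s$, at most $376^\Delta\le2^{9\Delta}$ points of $S$ lie within $47s$ of a given one. So the group also has at most $2^{9\Delta}\mathcal M$ elements. This proves the first bound in (2). The second follows from $\mathcal M\le(2D/\rho)^\Delta$, which is Lemma 2 again. $\square$

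**Remark 1.** The other costs are also dimension-free, apart from vector operations. The operator $B(u)=P(x^n)+Q(u)+\frac1\theta(u-x^n)$ is $10L_p$-strongly monotone and $\bar L$-Lipschitz, with $\bar L=L_q+10L_p$. A projected Extragradient step of size $1/(2\bar L)$ multiplies the squared distance to the solution of the subproblem by at most $1-10L_p/(4\bar L)$; see [23].

Suppose $v\in X$ is within $\xi$ of that solution, and let $u$ be the projection of $v-B(v)/\bar L$ onto $X$. Then $\nu=\bar L(v-u)-B(v)$ lies in $N_X(u)$, and $\|B(u)+\nu\|\le6\bar L\xi$. So line 4 takes $\mathcal O\big((1+L_q/L_p)\log(\bar LD/\varepsilon)\big)$ projections and calls of $Q$. If each pair stores the distance from its midpoint to the nearest query, line 6 takes $\mathcal O(K^3d)$ operations over the whole run.

## 5 Lower bound analysis

Fix $Q$ and $X$. Let $\mathcal C(L_p,\varepsilon)$ be the least $n$ such that some randomized algorithm with at most $n$ calls of $P$ finds an $\varepsilon$-solution with probability at least $1/2$, for every $L_p$-Lipschitz $P$. The algorithm knows $Q$ and $X$, and its computation is unrestricted.

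**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $Q$ and $X$ satisfying Assumptions 1 and 2 and all $L_p,\varepsilon>0$,*
$$\mathcal C(L_p,\varepsilon)\ \ge\ c\,2^{\,c\,\Delta(cL_p,\ \varepsilon/(cL_p))}-1.$$

We extract nearly orthogonal directions from a soft set and hide a path among them. Monotonicity then shows that $A$ cannot create solutions away from the end of the path.

**Lemma 3.** *Let $0<\zeta<1$ and $t=\lceil256/\zeta^2\rceil$. Suppose a set has at least $(4N)^t$ points and diameter at most 4. Then there are a center $o$ and $N$ points $x_i$ of the set with $\|x_i-o\|\le4$ and $|\langle x_i-o,x_j-o\rangle|\le\zeta$ for $i\ne j$.*

**Proof of Lemma 3.** We maintain a subset $S$ inside a ball with center $o$, starting with the whole set and radius 4. Take a maximal family in $S$ with the required inner products. If it has at least $N$ points, we are done.

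Otherwise every other $x\in S$ satisfies $|\langle x-o,f-o\rangle|>\zeta$ for some $f$ in the family. If $|S|\ge4N$, there is therefore a unit vector $e$ such that at least $(|S|-N)/(2N)\ge|S|/(4N)$ points satisfy $\langle x-o,e\rangle>\zeta/4$. Keep these points and move the center to $o+\zeta e/4$. Their squared distances to the center drop by more than $\zeta^2/16$. After $t$ such steps a point would remain at negative squared distance, so the procedure succeeds earlier. $\square$

Let $\mathcal K$ be the set of $y\in[0,3]^N$ whose support lies in $\{i,i+1\}$ for some $i$.

**Lemma 4.** *There are absolute constants $\ell,\gamma>0$ such that for every $N\ge6$ some map $G:\mathbb R_+^N\to\mathcal K$ has the following properties.*

1. *$\|G(z)-G(z')\|_1\le\ell\|z-z'\|_\infty$.*
2. *If $G(z)_i>0$, then $i=1$ or $z_j>0$ for some $j$ with $|i-j|\le1$.*
3. *$\|G(y)-y\|_\infty\ge\gamma$ for all $y\in\mathcal K$ with $y_N=0$.*

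**Proof of Lemma 4.** Following [22], define
$$\tau(z)=\max_{|i-j|\ge2}\min\{z_i,z_j\},\qquad\Pi(z)_i=\min\{3,(z_i-\tau(z))_+\}.$$
Any two coordinates above $\tau(z)$ are adjacent, so $\Pi$ maps into $\mathcal K$. It is the identity on $\mathcal K$.

Let $S_+e_i=e_{i+1}$, with $S_+e_N=0$, and let $S_-e_i=e_{\max\{i-1,1\}}$. For $y\in\mathcal K$ put
$$F(y)=e_1,\quad S_-y,\quad y,\quad S_+y\qquad\text{when }\|y\|_1=0,\ 1,\ 2,\ 3,$$
respectively. Between these values, interpolate the two neighboring formulas linearly in $\|y\|_1$. For $\|y\|_1\ge3$ put $F(y)=S_+y$. Define
$$G(z)=\Pi\big(y+F(y)\big),\qquad y=\Pi(z).$$
Property 2 is immediate. The map $\Pi$ is 2-Lipschitz in $\ell_\infty$. Points of $\mathcal K$ are bounded, and their differences have at most four nonzero coordinates. This gives property 1.

For property 3, suppose that $y\in\mathcal K$, $y_N=0$ and $G(y)=y$. Write $F=F(y)$, $w=y+F$ and $t=\tau(w)$. The vector $F$ is nonnegative and nonzero. From $\Pi(w)=y$ we get
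$$F_i\le t\ \text{ if }y_i=0,\qquad F_i=t\ \text{ if }0<y_i<3,\qquad F_i\ge t\ \text{ if }y_i=3.$$

If $t=0$, then $F$ vanishes wherever $y_i<3$. For $\|y\|_1<3$ this contradicts $F\ne0$. For $\|y\|_1\ge3$ it fails just to the right of the support of $y$. Hence $t>0$. So $F$ is positive on the support of $y$, and $w$ has two positive non-adjacent coordinates. There are three cases.

- If $\|y\|_1\ge3$, then $F=S_+y$ vanishes at the left end of the support, a contradiction.
- If $\|y\|_1\le1$, then $F$ is a combination of $e_1$ and $S_-y$. Either $F$ vanishes at the right end of the support, or $w$ is a multiple of $e_1$. Both are impossible.
- If $1<\|y\|_1<3$, then $F=by+b'S_\pm y$ with $b,b'\ge0$. For $w$ to have non-adjacent positive coordinates, $y$ must have two positive coordinates and the shift must reach a third. List these three in the direction of the shift:
$$y=(p,q,0),\qquad F=(bp,\ bq+b'p,\ b'q).$$
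The first two entries of $F$ equal $t$. Since $t=\min\{p+t,b'q\}$, so does the third. Then $t^2=(bq)(b'p)\le(bq+b'p)^2/4=t^2/4$, a contradiction.

Thus $\|G(y)-y\|_\infty$ has a positive minimum on each square of $\mathcal K$ with support $\{i,i+1\}$, $i\le N-2$. On such a square only the coordinates $1,i-1,\dots,i+2$ enter the formula. The minimum therefore does not depend on $N$, and it is the same for all $i\ge4$. Take $\gamma$ to be the least of the four minima. $\square$

**Proof of Theorem 2.** Put $\beta=\min\{1,\gamma/(4\ell)\}$, $\zeta=(\beta/100)^2$ and $L=cL_p$. Take an $L$-soft set of size $2^\Delta$ with distances in $[s,4s]$, where $\Delta=\Delta(L,\varepsilon/L)$ and $s\ge\varepsilon/L$. After dividing points and operator values by $s$, we may assume that $s=1$ and $\varepsilon\le L$.

Apply Lemma 3, and discard the at most one selected point at distance less than $1/2$ from $o$. We obtain $N$ points $x_i$, with $\log N=\Omega(\Delta)$ for large $\Delta$. For bounded $\Delta$ the theorem is trivial once $c$ is small, so we assume $N\ge16/\zeta$. The unit vectors $v_i=(x_i-o)/\|x_i-o\|$ satisfy $|\langle v_i,v_j\rangle|\le4\zeta$ for $i\neq j$. The mean of the $x_i$ is within $\sqrt{16/N+\zeta}\le\xi:=\beta/70$ of $o$.

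*The instance.* Number the $N$ points in a uniformly random order. Let $\pi$ be the projection onto the ball of radius 6 around the origin, and set
$$z(w)_i=(\langle v_i,\pi(w)\rangle-\beta)_+,\qquad H(w)=\sum_iG(z(w))_i\,v_i,\qquad\Psi(x)=o+\tfrac1{12}H(12(x-o)).$$
The maps $H$ and $\Psi$ are $\ell$-Lipschitz. Let $\bar a$ be the operator value at one fixed point of the soft set, so that $\|a_i-\bar a\|\le4L$. Define the $L_p$-Lipschitz operator
$$P(x)=\Lambda(x-\Psi(x))-\bar a,\qquad\Lambda=L_p/(1+\ell).$$

*Approximate solutions are nearly fixed by $\Psi$.* Suppose $\|P(x)+a\|\le\varepsilon$ with $a\in A(x)$. Since $\|G\|_1\le6$ and $\|x_i-o\|\ge1/2$, the point $\Psi(x)$ lies in $\operatorname{conv}\{o,x_1,\dots,x_N\}$. So it is within $\xi$ of some $\hat x\in\operatorname{conv}\{x_i\}$.

Let $h=\|x-\hat x\|$. Monotonicity of $A$ gives
$$\langle a-\bar a,x-x_i\rangle\ge\langle a_i-\bar a,x-x_i\rangle\ge-4L(h+4).$$
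Average these inequalities with the weights of $\hat x$, and use $\|a-\bar a+\Lambda(x-\hat x)\|\le\varepsilon+\Lambda\xi$. We obtain
$$\Lambda h^2\le(\varepsilon+\Lambda\xi+4L)h+16L.$$
Since $L/\Lambda=c(1+\ell)$, for small enough $c$ this yields
$$\|x-\Psi(x)\|\le h+\xi\le2\xi+5L/\Lambda+4\sqrt{L/\Lambda}\le\beta/12.$$

*Approximate solutions reveal the end of the path.* Put $w=12(x-o)$ and $y=G(z(w))$. Then $\|w-H(w)\|\le\beta$. As $\|H(w)\|\le6$, also $\|\pi(w)-H(w)\|\le\beta$. Furthermore, $|\langle v_i,H(w)\rangle-y_i|\le24\zeta\le\beta$. Hence $\|z(w)-y\|_\infty\le3\beta$, and
$$\|G(y)-y\|_\infty\le3\ell\beta<\gamma.$$
By Lemma 4, $y_N>0$, and so $z(w)_{N-1}>0$ or $z(w)_N>0$.

*The end is hard to find.* Call $v_i$ active at $w$ if $z(w)_i>0$. This does not depend on the numbering. If $m$ vectors are active, then $m\beta\le6\sqrt{m+4\zeta m^2}$, so $m\le72/\beta^2$.

Reveal $v_1$ to the algorithm. To *inspect* a vector means to reveal its index and the vectors with the neighboring indices. By property 2, a call of $P$ can be answered after inspecting the active vectors. Treat the output as one more call. An algorithm with $n$ calls then makes at most $q=(n+1)\lceil72/\beta^2\rceil$ inspections, and it succeeds only if it inspects $v_{N-1}$ or $v_N$.

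Suppose $N\ge20q^2$. Given the history, the index of an unrevealed vector is uniform among at least $N-3q-1$ values. So with probability at least
$$1-\frac{q(q+3)}{N-3q-1}\ge\frac34,$$
no inspection of an unrevealed vector hits one of the last $q+3$ indices. In that event, by induction, the largest revealed index after $t\le q$ inspections is at most $N-q-3+t$. The algorithm then fails.

Hence some numbering gives success probability at most $1/4$. A successful algorithm must therefore have $20q^2>N$, that is, $n+1=\Omega(\sqrt N)$. Decreasing $c$ if necessary proves the theorem. $\square$

**Corollary 1.** *For every $Q$ and $X$ and every $\varepsilon\le L_pD$, Algorithm 1 makes at most*
$$\big(2+\mathcal C(CL_p,\varepsilon)\big)^{C\log(2L_pD/\varepsilon)}$$
*calls of $P$. For a family of pairs $(Q,X)$ of bounded diameter, the following are equivalent.*

1. *For all fixed $L_p,\varepsilon$, the complexity $\mathcal C(L_p,\varepsilon)$ is bounded over the family.*
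2. *For all fixed $L,r$, the soft dimension $\Delta(L,r)$ is bounded over the family.*
3. *For all fixed $L_p$ and $\varepsilon\le L_pD$, the number of calls of $P$ in Algorithm 1 is bounded over the family.*

*The equivalence also holds with "polynomial in $d$" in 1 and 3 and "$\mathcal O(\log d)$" in 2.*

**Proof of Corollary 1.** Apply Theorem 2 with Lipschitz constant $2001L_p/c$. It shows that the exponent $\Delta$ in (2) is $\mathcal O(\log(2+\mathcal C(CL_p,\varepsilon)))$, which gives the first claim. Theorem 2 gives $1\Rightarrow2$, Theorem 1 gives $2\Rightarrow3$, and $3\Rightarrow1$ is immediate. $\square$

**Remark 2.** The exponents in Theorems 1 and 2 differ by a factor of order $\log(L_pD/\varepsilon)$. Bounds in terms of $\Delta$ alone cannot close this gap. Take $Q=0$ and $X=[0,1]^k$, for which $\Delta=\mathcal O(k)$. For fixed $k\ge2$, deterministic methods need $\Omega(\varepsilon^{-(k-1)})$ calls [4]. For $k=1$, bisection needs only $\mathcal O(\log(1/\varepsilon))$.

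## 6 Applications

We now estimate the soft dimension in three settings.

### 6.1 Simplex problem

Let $Q=0$ and let $X$ be the probability simplex. Every finite subset is soft. By Maurey's argument, each point of $X$ is within $1/\sqrt t$ of an average of $t$ vertices. Hence $\mathcal M(L,r)\le d^{\lceil9/r^2\rceil}$.

For the converse, take $t=\lfloor1/r^2\rfloor$ blocks of $q=\lfloor d/t\rfloor$ coordinates, and place mass $1/t$ on one coordinate of each block. Greedy selection gives at least $(q/4)^{t/2}$ such points, any two of which differ in at least half of the blocks. Their squared distances lie in $[1/t,2/t]$. So $\Delta(L,r)\ge\frac t2\log_2(q/4)$.

Theorems 1 and 2 now match:
$$\mathcal C(L_p,\varepsilon)=d^{\,\Theta(L_p^2/\varepsilon^2)}\qquad\text{for }d^{-1/4}\le\varepsilon/L_p\le c.$$

### 6.2 Problem with moving degenerate directions

**Theorem 3.** *Let Assumptions 1–3 hold, let $Q$ be continuously differentiable, and let $k\ge1$, $\mu>0$ and $\varepsilon\le L_pD$. Suppose that one of the following holds.*

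*(a) At each $x\in X$, the symmetric part of $\nabla Q(x)$ has at most $k$ eigenvalues below $\mu$.*

*(b) $X$ is a ball, and at each $x\in X$ the matrix $\nabla Q(x)$ has at most $k-1$ singular values below $\mu$.*

*If $\mu\ge CkL_p$, then Algorithm 1 makes $(2L_pD/\varepsilon)^{\mathcal O(k)}$ calls of $P$. Moreover, for every $\alpha>0$ there is $C_{k,\alpha}$ such that, if $\mu\ge C_{k,\alpha}L_p$, it makes at most $C_{k,\alpha}(L_pD/\varepsilon)^{k+\alpha}$ calls.*

By Remark 2, no deterministic method achieves an exponent below $k-1$. Case (b) covers saddle point problems with strong coupling and no strong convexity.

For an example of (a), take $Q(x)_i=\varphi(x_i)$ on the unit ball, where $\varphi$ is smooth and nondecreasing and $\varphi'\ge\mu$ on $[-k^{-1/2},k^{-1/2}]$. At most $k$ coordinates leave this interval at a given point. For $k\ge2$ any coordinate can do so, and no fixed low-dimensional subspace need contain the degenerate directions.

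The theorem rests on the fact that soft sets are flat at every scale.

**Lemma 5.** *Suppose (a) or (b) holds. Let $\delta=L/\mu\le1$ and $k<m\le2k$. Every $L$-soft set of diameter at most $r$ lies within $\eta r$ of an affine subspace of dimension at most $m-1$, where*
$$\eta=\delta+4\Big(\frac{16m^2\delta}{m-k}\Big)^{\frac{m-k}{2m}}.$$

**Proof of Lemma 5.** Let $J=(I+A/\mu)^{-1}$ and $Y=I-J$. The Lipschitz map $\nu(z)=\mu Y(z)-Q(J(z))$ takes values in $N_X(J(z))$. For a positive semidefinite matrix $\Sigma$, let $\operatorname{tail}(\Sigma)$ be the sum of all its eigenvalues except the $k$ largest.

*A pointwise inequality.* We claim that, for almost every $z$ and all such $\Sigma$,
$$\operatorname{tr}(\nabla Y(z)\Sigma)\ge\tfrac12\operatorname{tail}(\Sigma). \tag{7}$$
At a point of differentiability, write $x=J(z)$, $u=\nabla J(z)h$ and $w=\nabla Y(z)h=h-u$. We show that $\|w\|\ge\|u\|$ for all $h$ in a subspace of codimension at most $k$.

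In case (a), monotonicity of $N_X$ gives $\langle\mu w-\nabla Q(x)u,u\rangle\ge0$. Require $u$ to be orthogonal to the eigenvectors with eigenvalues below $\mu$. Then $\langle w,u\rangle\ge\|u\|^2$.

In case (b), center the ball at the origin. Then $\nu(z)=\lambda(z)J(z)$, where $\lambda(z)$ is $\|\nu(z)\|$ divided by the radius. This function is Lipschitz, so we may assume it is differentiable at $z$. Require that $\langle\nabla\lambda(z),h\rangle=0$ and that $u$ be orthogonal to the right singular vectors with singular values below $\mu$. Then $\mu w=\nabla Q(x)u+\lambda u$. Monotonicity of $Q$ gives $\mu\|w\|\ge\|\nabla Q(x)u\|\ge\mu\|u\|$.

On this subspace,
$$\langle w,h\rangle=\tfrac12(\|h\|^2+\|w\|^2-\|u\|^2)\ge\tfrac12\|h\|^2.$$
So the symmetric part of $\nabla Y(z)$, which is positive semidefinite, has at most $k$ eigenvalues below $1/2$. This implies (7).

*Integration over a parallelepiped.* Let $(x_i,a_i)$ be the soft set, and put $z_i=x_i+a_i/\mu$. Then $Y(z_i)=a_i/\mu$, so $\|Y(z_i)-Y(z_0)\|\le\delta r$ and $\|z_i-z_j\|\le2r$. For $y\in\operatorname{conv}\{z_i\}$, monotonicity of $Y$ gives
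$$\langle Y(y)-Y(z_0),z_i-y\rangle\le\langle Y(z_i)-Y(z_0),z_i-y\rangle\le2\delta r^2. \tag{8}$$
By averaging, $z_i$ on the left may be replaced by any point of the convex hull.

Take any $m$ of the vectors $z_i-z_0$ and call them $b_1,\dots,b_m$. Let $t$ be uniform on $[-1,1]^m$, and set
$$y(t)=z_0+\frac1{4m}\sum_{i=1}^m(2+t_i)b_i,\qquad\omega_i=\frac{1-t_i^2}2,\qquad\Sigma_t=\sum_{i=1}^m\omega_ib_ib_i^\top.$$
Both $y(t)$ and $y(2t)$ lie in the convex hull, and their difference has mean zero. Using (8), the identity $\mathbb E[t_if]=\mathbb E[\omega_i\partial_if]$ and (7), we get
$$2\delta r^2\ge\mathbb E\Big\langle Y(y(t)),\frac1{4m}\sum_it_ib_i\Big\rangle\ge\frac{\mathbb E\operatorname{tail}(\Sigma_t)}{32m^2}. \tag{9}$$
To justify the second inequality, apply it first to mollifications of $Y$, which satisfy (7) everywhere, and then pass to the uniform limit.

*Heights are small.* Suppose each $b_i$ is at distance at least $\sigma>0$ from the span of the preceding ones. The product of the $m$ nonzero eigenvalues of $\Sigma_t$ is then at least $\sigma^{2m}\prod_i\omega_i$. Since $\operatorname{tr}\Sigma_t\le4kr^2$, the product of the $k$ largest is at most $(4r^2)^k$. Also $\mathbb E\ln\omega_i=\ln2-2>\ln\frac14$. The AM–GM inequality and Jensen's inequality give
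$$\mathbb E\operatorname{tail}(\Sigma_t)\ge(m-k)\,\mathbb E\Big(\frac{\sigma^{2m}\prod_i\omega_i}{(4r^2)^k}\Big)^{\frac1{m-k}}\ge4(m-k)r^2\Big(\frac{\sigma}{4r}\Big)^{\frac{2m}{m-k}}.$$
Comparing with (9), we find $\sigma\le(\eta-\delta)r$.

Now select vectors $z_i-z_0$ greedily, as long as one is farther than $(\eta-\delta)r$ from the current span. The selection stops with fewer than $m$ vectors. Since $x_i-x_0$ is within $\delta r$ of $z_i-z_0$, the lemma follows. $\square$

**Proof of Theorem 3.** Let $L=2001L_p$. With $m=2k$, Lemma 5 gives $\eta=\delta+4(64k\delta)^{1/4}$, which is at most $1/16$ when $C$ is large. A soft set with distances in $[s,4s]$ then lies within $s/4$ of an affine subspace of dimension less than $2k$. Its projection is $(s/2)$-separated and lies in a ball of radius $4s$, so it has at most $17^{2k}$ points. Hence $\Delta\le9k$, and (2) gives the first claim.

For the second claim, fix $\eta<1/4$ so small that
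$$k\,\frac{\ln(3/\eta)}{\ln(1/(4\eta))}\le k+\frac\alpha2.$$
If $\mu/L_p$ is large enough, Lemma 5 with $m=k+1$ gives flatness $\eta$. A $k$-dimensional ball of radius $r$ is covered by $(3/\eta)^k$ balls of radius $\eta r$. So a soft set of diameter at most $r$ splits into at most $(3/\eta)^k$ pieces of diameter at most $4\eta r$. Repeating until the diameters fall below $\rho$, we get
$$\mathcal M\le(3/\eta)^k(D/\rho)^{k+\alpha/2}.$$
Insert this and $\Delta\le9k$ into the first bound in (2). $\square$

### 6.3 Problem below the threshold

Suppose the degenerate directions are fixed, that is, $\langle Q(x)-Q(y),x-y\rangle\ge\mu\operatorname{dist}(x-y,E)^2$ for a $k$-dimensional subspace $E$. Then an $L$-soft set of diameter $r$ lies within $r\sqrt{L/\mu}$ of a translate of $E$, and $\mu\ge CL_p$ suffices. When the directions move, the extra factor $k$ cannot be avoided.

**Theorem 4.** *For all $k,d\ge1$ and $\mu>0$ there is a smooth operator $Q$, monotone and $2\mu$-Lipschitz on the unit ball, that satisfies (a) and has*
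$$\Delta(12\mu/k,\,1)\ge\log_2\big\lfloor e^{d/(16k^6)}\big\rfloor.$$
*Consequently, with $c$ from Theorem 2, if $\mu\le ckL_p/12$ then $\mathcal C(L_p,cL_p)\ge c\,2^{\Omega(d/k^6)}-1$.*

**Proof of Theorem 4.** Let $\delta=1/k$, $\zeta=\delta^3/2$ and $N=\lfloor e^{d\zeta^2/4}\rfloor$. Two independent uniform unit vectors have inner product above $\zeta$ in absolute value with probability at most $2e^{-d\zeta^2/2}$. By a union bound there is a matrix $V$ with unit columns $v_1,\dots,v_N$ such that $|\langle v_i,v_j\rangle|\le\zeta$ for $i\ne j$.

Choose a smooth 1-Lipschitz function $\psi$ with $(t-2\delta)_+\le\psi(t)\le(t-\delta)_+$, and apply it to vectors coordinatewise. Let $g$ be the Euclidean projection onto the unit $\ell_1$-ball of $\mathbb R^N$, mollified at radius $\delta$. Then $g$ is smooth and 1-Lipschitz, takes values in that ball, and moves its points by at most $\delta$. Define
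$$U(x)=\frac1{1+\delta}V\psi\big(g(\psi(V^\top x))\big),\qquad Q=\mu(I-U).$$

For $\|x\|\le1$ we have $\nabla U=(1+\delta)^{-1}VD_2(\nabla g)D_1V^\top$, where $D_1,D_2$ are diagonal with norm at most 1. If $m$ indices satisfy $\langle v_i,x\rangle>\delta$, then $m^2\delta^2\le m+m^2\zeta$. So $D_1$ has at most $2k^2$ nonzero entries. Since $g$ takes values in the unit $\ell_1$-ball, $D_2$ has at most $k$ nonzero entries.

Any $2k^2$ or fewer columns of $V$ form a matrix of squared norm at most $1+2k^2\zeta=1+\delta$. Hence $\|\nabla U\|\le1$ and $\operatorname{rank}\nabla U\le k$. It follows that $Q$ is monotone and $2\mu$-Lipschitz. On the kernel of $\nabla U$ we have $\langle\nabla Q\,h,h\rangle=\mu\|h\|^2$, which proves (a).

Finally, $\psi(V^\top v_i)=\psi(1)e_i$. The map $g$ changes each coordinate of this vector by at most $\delta$, and the outer $\psi$ removes all coordinates except the $i$-th. So $U(v_i)=t_iv_i$ with $1-6\delta\le t_i\le1$, and $\|Q(v_i)\|\le6\mu/k$. The distances $\|v_i-v_j\|$ lie in $[1,2]$, so $\{v_i\}$ is $(12\mu/k)$-soft. The last claim follows from Theorem 2. $\square$
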